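\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,url}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}

\title{Minimum information copulas under fixed rank correlations break symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If either Kendall's $\tau$ or Spearman's $\rho$ is fixed, the minimum information principle selects a single symmetric copula, which in the first case is the Frank copula. We show that this fails when both are fixed. On an explicit open region, which covers more than half of the attainable pairs $(\tau,\rho)$ and has independence on its boundary, we solve this non-convex problem exactly. It has precisely two solutions. They are built from a periodic orbit of the Toda oscillator, and neither is radially symmetric. The proof gives the sharp inequality between mutual information and $3\tau-2\rho$. Uniqueness returns immediately across the boundary curves of the region, so these curves are phase transitions. Finally, we show that Kendall's $\tau$ alone breaks symmetry in high dimensions: the minimum information copula is not unique for an open set of Kendall matrices whose off-diagonal entries are $O(d^{-1/2})$.
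\end{abstract}

\section{Introduction}

A dependence model often has to be chosen from a few rank correlations, elicited from experts or reported in an earlier study. Following Jaynes~\cite{jaynes}, the minimum information principle takes the copula that is closest to independence among those with the given values~\cite{MB,BW}. For a copula $C$ with density $c$, write
$$I(C)=\iint c\log c\dd u\dd v,\qquad \tau(C)=4\int C\dd C-1,\qquad \rho(C)=12\int uv\dd C-3,$$
and put $I(C)=\infty$ if $C$ has no density. We identify a copula with its density when it has one.

For one rank correlation the answer is known. Meeuwissen and Bedford~\cite{MB} found that the minimum information copula under fixed Spearman's $\rho$ (MICS) has a density of the form $a(u)b(v)e^{\eta uv}$. Sukeda and Sei introduced the minimum information copula under fixed Kendall's $\tau$ (MICK) in~\cite{SS1}, and in~\cite{SS2} they identified it with the Frank copula through the Liouville equation. The same equation and density appear in Starr's work~\cite{starr} on the Mallows model, and the uniqueness of the optimizer is proved in~\cite{SW,KKRW}. Both MICS and MICK inherit the symmetries of the problem. They are \emph{exchangeable}, $c(u,v)=c(v,u)$, and \emph{radially symmetric}, $c(u,v)=c(1-u,1-v)$.

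However, $\tau$ is an indefinite quadratic functional. Once it is combined with other information, nothing guarantees that the principle selects a model at all. We study the two most basic combinations: Kendall's $\tau$ with Spearman's $\rho$, and Kendall's $\tau$ for all pairs of several variables.

\begin{definition}[MICKS]
A minimum information copula under fixed Kendall's $\tau$ and Spearman's $\rho$ (MICKS) for the pair $(t,r)$ is a copula of finite information that solves
\begin{equation}\label{eq:problem}
\mathrm{minimize}\ I(C)\qquad \mathrm{s.t.}\quad \tau(C)=t,\quad \rho(C)=r.
\end{equation}
\end{definition}

The solutions that we find belong to the following family.

\begin{definition}[Toda copula]
For $E>0$, let $Y_E$ be the solution of the Toda oscillator $Y''=1-e^Y$ with $Y(0)>0$, $Y'(0)=0$ and energy $\frac12Y'^2+e^Y-1-Y=E$. It is even and periodic, with minimal period $T=T(E)$, and it is strictly decreasing on $[0,T/2]$. The Toda copula with energy $E$ and phase $\alpha\in\mathbb{R}/\mathbb{Z}$ has the density
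$$c_{E,\alpha}(u,v)=f_E(v-u-\alpha),\qquad f_E(x)=\exp Y_E(Tx).$$
\end{definition}

\noindent Integrating the equation over a period gives $\int_0^1f_E=1$, so this is a copula density. Densities that depend only on $v-u$ modulo $1$ are familiar in circular statistics~\cite{WJ}, although nothing in \eqref{eq:problem} is assumed to be periodic. The link is the combination
$$\delta(C)=3\tau(C)-2\rho(C).$$
It satisfies Daniels' inequality $|\delta|\le1$~\cite{daniels}, and it equals the circular rank correlation of Fisher and Lee~\cite{FL}.

The closest earlier work concerns permutons, which are the measures of copulas. There $\tau$ and $\rho$ are linear combinations of pattern densities. Kenyon, Kr\'al', Radin and Winkler~\cite{KKRW} maximize entropy under fixed pattern densities. They solve a class of ``star models'', where the optimizer is unique, and they describe a phase transition for the patterns $123$ and $321$. They also remark that uniqueness appears to be the usual situation in the interior of the feasible region. Borga, Das, Mukherjee and Winkler~\cite{BDMW} prove uniqueness for small Lagrange multipliers. For the inversion density, they prove non-uniqueness after replacing independence by special non-uniform reference measures. The survey~\cite{BFW} names the uniqueness of entropy maximizers among the open questions of the subject. The set of attainable pairs $(\tau,\rho)$ was determined by Schreyer, Paulin and Trutschnig~\cite{SPT}. To our knowledge, \eqref{eq:problem} has been solved only on the two curves in this set that are traced by MICS and MICK.

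In Section~2 we solve \eqref{eq:problem} on an explicit region that covers at least $4/7$ of the attainable set. There MICKS is a pair of Toda copulas. In Section~3 we show that MICKS is unique just outside this region, and everywhere between MICS and the Frank copula. In Section~4 we deduce that the multivariate MICK is not unique. Section~5 discusses the interpretation and what remains open.

\section{MICKS is a pair of Toda copulas}

We work with the Lagrangian
$$L_{\beta,\gamma}(C)=I(C)-\frac{\beta}{24}\delta(C)-\frac{\gamma}{12}\rho(C),\qquad \beta,\gamma\in\mathbb{R}.$$
The argument has three steps. We derive the differential equation of its minimizers. We then show that for $\gamma=0$ the global minimization reduces to a problem on the circle. Last, we solve that problem. Its minimizers form a whole circle along which $\tau$ varies, so the single line $\gamma=0$ of multipliers accounts for a two-dimensional set of constraints.

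The set of copulas is compact under weak convergence. On it $\tau$ and $\rho$ are continuous and $I$ is lower semicontinuous. Hence $L_{\beta,\gamma}$ has a minimizer, and MICKS exists whenever \eqref{eq:problem} has a finite value. The \emph{reflection} $v\mapsto1-v$ preserves $I$ and changes the signs of $\tau$ and $\rho$. Subscripts $u,v$ denote partial derivatives. For two copulas we have $\int C\dd\tilde C=\int\tilde C\dd C=\frac12-\iint C_u\tilde C_v$~\cite[Section 5.1]{nelsen}, and therefore
\begin{equation}\label{eq:tau}
\tau(\tilde C)-\tau(C)=8\int C\dd\phi-4\iint\phi_u\phi_v,\qquad \phi=\tilde C-C.
\end{equation}

\begin{lemma}\label{lem:pde}
Every minimizer of $L_{\beta,\gamma}$ has a smooth positive density on $[0,1]^2$ of the form
\begin{equation}\label{eq:form}
c(u,v)=\exp\{\beta C(u,v)+(\gamma-\beta)uv+a(u)+b(v)\}.
\end{equation}
In particular,
\begin{equation}\label{eq:pde}
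\frac{\partial^2}{\partial u\partial v}\log c=\beta(c-1)+\gamma.
\end{equation}
If $c_n$ minimizes $L_{\beta_n,\gamma_n}$ and $(\beta_n,\gamma_n)\to(\beta,\gamma)$, then a subsequence of $(c_n)$ converges uniformly to a minimizer of $L_{\beta,\gamma}$.
\end{lemma}

\begin{proof}
Let $C$ be a minimizer and put $k=\beta C+(\gamma-\beta)uv$. For any copula $\tilde C=C+\phi$ of finite information, \eqref{eq:tau} and the convexity of $I$ give
$$0\le L_{\beta,\gamma}(C+\varepsilon\phi)-L_{\beta,\gamma}(C)\le\varepsilon\Big(I(\tilde C)-I(C)-\int k\dd\phi\Big)+O(\varepsilon^2)\qquad(\varepsilon\downarrow0).$$
Thus $C$ minimizes $\tilde C\mapsto I(\tilde C)-\int k\dd\tilde C$. For continuous $k$, this convex problem has a unique solution, whose density is $\exp\{k+a(u)+b(v)\}$ with continuous $a,b$~\cite{BLN}. This is \eqref{eq:form}.

The marginal condition $e^{-a(u)}=\int e^{k(u,v)+b(v)}\dd v$ shows that $a$ inherits the Lipschitz constant and the order of differentiability of $k$. The same holds for $b$. Since $C$ has one more continuous derivative than $c$, smoothness follows by induction. Finally, the functions $\log c_n$ are uniformly Lipschitz and each of them vanishes somewhere. The Arzel\`a--Ascoli theorem gives the last assertion.
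\end{proof}

For $\gamma=\beta$, \eqref{eq:pde} is the Liouville equation of the Frank copula with parameter $\beta/2$. For $\beta=0$ it is the equation of MICS. We now turn to $\gamma=0$.

For a function $g$ of mean zero on $\mathbb{R}/\mathbb{Z}$, let $\partial^{-1}g$ be its primitive of mean zero. For a probability density $f$ on $\mathbb{R}/\mathbb{Z}$, put
$$F_\beta(f)=\int_0^1f\log f-\frac\beta2\,\|\partial^{-1}(f-1)\|^2,$$
where $\|\cdot\|$ is the $L^2$ norm. If $h(u,v)$ has vanishing marginals, let $Ah$ and $Bh$ be obtained by applying $\partial^{-1}$ in $v$ and in $u$, respectively. The following identity is the key to the paper.

\begin{lemma}\label{lem:split}
Let $c=1+h$ be a copula density. Then $\delta(c)=-12\iint Ah\,Bh$, and
\begin{equation}\label{eq:split}
L_{\beta,0}(c)=\frac12\int_0^1F_\beta(c(u,\cdot))\dd u+\frac12\int_0^1F_\beta(c(\cdot,v))\dd v+\frac\beta4\|Ah+Bh\|^2.
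\end{equation}
Moreover, $Ah+Bh=0$ if and only if $c$ is a function of $v-u$ modulo $1$.
\end{lemma}

\begin{proof}
Put $D=C-uv$. Applying \eqref{eq:tau} at the independence copula gives $\tau=\frac23\rho-4\iint D_uD_v$, so $\delta=-12\iint D_uD_v$. We have $Ah=D_u-p(u)$ and $Bh=D_v-q(v)$, where $p=\int D_u\dd v$ and $q=\int D_v\dd u$. Since $D$ vanishes on the boundary, $\int D_u\dd u=\int D_v\dd v=0$ and $\int p=\int q=0$. Hence $\iint Ah\,Bh=\iint D_uD_v$. It follows that
$$L_{\beta,0}(c)=I(c)+\frac\beta2\iint Ah\,Bh=I(c)-\frac\beta4\|Ah\|^2-\frac\beta4\|Bh\|^2+\frac\beta4\|Ah+Bh\|^2,$$
which is \eqref{eq:split}. The Fourier coefficients of $h$, $Ah$ and $Bh$ vanish at all frequencies $(j,k)$ with $jk=0$. The other coefficients of $Ah+Bh$ are $(j^{-1}+k^{-1})\hat h(j,k)/(2\pi i)$. They all vanish exactly when $\hat h$ is supported on $j+k=0$.
\end{proof}

To minimize $F_\beta$ we need the period function of the Toda oscillator. Its monotonicity is classical~\cite{rothe,CW}, and the resulting threshold $4\pi^2$ for periodic solutions is known from~\cite{RT}. We include a short proof by the Laplace transform, an idea due to Rothe~\cite{rothe}. Let $S=S(E)$ be the area enclosed by the orbit of energy $E$ in the phase plane. As for any oscillator,
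$$S(E)=\int_0^{T}Y_E'(x)^2\dd x=\int_0^ET(E')\dd E'.$$

\begin{lemma}\label{lem:period}
We have $T'(E)>0$ for all $E>0$. Moreover, $T(E)\to\infty$ as $E\to\infty$, and $T(E)=2\pi(1+E/12+o(E))$ as $E\to0$.
\end{lemma}

\begin{proof}
For $s>0$, Binet's formula for the Gamma function gives
\begin{align*}
\int_0^\infty e^{-sE}T(E)\dd E&=\iint_{\mathbb{R}^2}e^{-s(p^2/2+e^y-1-y)}\dd p\dd y\\
&=\sqrt{\frac{2\pi}{s}}\,\frac{e^s\Gamma(s)}{s^s}=\frac{2\pi}{s}\exp\int_0^\infty e^{-sx}\omega(x)\dd x,
\end{align*}
where $\omega(x)=\frac1x\big(\frac12-\frac1x+\frac1{e^x-1}\big)$. This function is positive and bounded, with $\omega(0)=1/12$ and $\int_0^\infty\omega=\infty$. Expanding the exponential and inverting the transform, we get
$$T(E)=2\pi\Big(1+\int_0^E\sum_{k\ge1}\frac{\omega^{*k}(x)}{k!}\dd x\Big),$$
where $\omega^{*k}$ is the $k$-fold convolution on $[0,\infty)$. All claims follow.
\end{proof}

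\begin{lemma}\label{lem:min}
For $0\le\beta\le4\pi^2$, the only minimizer of $L_{\beta,0}$ is $c=1$. For $\beta=T(E)^2>4\pi^2$, the minimizers are exactly the Toda copulas $c_{E,\alpha}$, $\alpha\in\mathbb{R}/\mathbb{Z}$.
\end{lemma}

\begin{proof}
The case $\beta=0$ is clear, so let $\beta>0$. The functional $F_\beta$ attains its minimum, because its first term is weakly lower semicontinuous and its second term is weakly continuous. By Lemma~\ref{lem:split}, $L_{\beta,0}(c)\ge\min F_\beta$, with equality exactly when $c=f(v-u)$ for a minimizer $f$ of $F_\beta$.

By Lemma~\ref{lem:pde}, such an $f$ is smooth and positive on the circle, and $(\log f)''=\beta(1-f)$. So either $f=1$, or $f$ is a translate of $f_{E'}(kx)$, where $k\ge1$ is an integer and $kT(E')=\sqrt\beta$. If $\beta\le4\pi^2$, Lemma~\ref{lem:period} leaves only $f=1$. If $\beta>4\pi^2$, then $f=1$ is not a minimizer, since
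$$F_\beta(1+2\varepsilon\cos2\pi x)=\Big(1-\frac{\beta}{4\pi^2}\Big)\varepsilon^2+O(\varepsilon^3).$$
Replacing $f_{E'}(kx)$ by $f_{E'}(x)$ keeps $\int f\log f$ and multiplies $\|\partial^{-1}(f-1)\|^2$ by $k^2$. Hence $k=1$, and $E'=E$ by Lemma~\ref{lem:period}. All translates of $f_E$ have the same value of $F_\beta$.
\end{proof}

\begin{lemma}\label{lem:values}
The Toda copula satisfies
$$\delta(c_{E,\alpha})=\Delta(E):=\frac{12S}{T^3},\qquad I(c_{E,\alpha})=H(E):=\frac{3S}{2T}-E,$$
$$\tau(c_{E,\alpha})=\frac{8\,(E+\log f_E(\alpha))}{T^2}.$$
The function $\Delta$ is an increasing homeomorphism of $(0,\infty)$ onto $(0,1)$.
\end{lemma}

\begin{proof}
Put $\beta=T^2$ and $y=\log f_E$. Then $y''=\beta(1-f_E)$ and $\int_0^1y'^2=TS$. Averaging the energy over a period gives $\int_0^1y=S/(2T)-E$. Since $\partial^{-1}(f_E-1)=-y'/\beta$, Lemma~\ref{lem:split} gives $\delta=12TS/\beta^2=\Delta(E)$. Likewise $I=\int(f_E-1)y+\int y=TS/\beta+\int y=H(E)$.

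Recall that $\rho=1-6\,\EE(U-V)^2$ for $(U,V)\sim C$. If $V=U+x$ modulo $1$ with $0\le x<1$, then $\EE(U-V)^2=x(1-x)$. So a copula density $f(v-u)$ with periodic $f$ has
\begin{equation}\label{eq:rhocirc}
\rho=6\int_0^1x(1-x)(1-f(x))\dd x.
\end{equation}
Substituting $1-f=y''(x-\alpha)/\beta$ and integrating by parts twice, we obtain
\begin{equation}\label{eq:rhotoda}
\rho(c_{E,\alpha})=\frac{12}{\beta}\Big(y(\alpha)-\int_0^1y\Big).
\end{equation}
The formula for $\tau=(\delta+2\rho)/3$ follows.

Let $E<E'$ and $\beta'=T(E')^2$. By Lemma~\ref{lem:min}, $L_{\beta,0}(c_{E,0})<L_{\beta,0}(c_{E',0})$ and $L_{\beta',0}(c_{E',0})<L_{\beta',0}(c_{E,0})$. Adding these inequalities gives $(\beta'-\beta)(\Delta(E')-\Delta(E))>0$. Clearly $\Delta$ is continuous and $\Delta(0+)=0$. Finally, let $c=f(v-u)$ with $f$ uniform on an arc of length $\varepsilon$, so that $\delta(c)=(1-\varepsilon)^2$. Minimality and Daniels' inequality give $(1-\varepsilon)^2-24I(c)/\beta\le\Delta(E)\le1$. Hence $\Delta(E)\to1$ as $E\to\infty$.
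\end{proof}

We obtain the sharp form of Daniels' inequality for a given mutual information.

\begin{theorem}\label{thm:daniels}
Every copula with $|3\tau-2\rho|=\Delta(E)$ satisfies $I\ge H(E)$. Equality holds exactly for the Toda copulas of energy $E$ and their reflections. Moreover, every copula satisfies
\begin{equation}\label{eq:linear}
I\ge\frac{\pi^2}{6}\,|3\tau-2\rho|,
\end{equation}
and the constant is the best possible.
\end{theorem}

\begin{proof}
By reflection we may assume $\delta(C)\ge0$. If $\delta(C)=\Delta(E)$ and $\beta=T(E)^2$, then $I(C)-H(E)=L_{\beta,0}(C)-\min L_{\beta,0}$, and Lemma~\ref{lem:min} applies. The same lemma shows that $\min L_{\beta,0}$ is zero for $\beta=4\pi^2$ and negative for $\beta>4\pi^2$.
\end{proof}

Let $\mu_-(E)<1<\mu_+(E)$ be the two roots of $\mu-1-\log\mu=E$. They are the values $f_E(1/2)$ and $f_E(0)$. Define
$$\tau_\pm(E)=\frac{8(\mu_\pm(E)-1)}{T(E)^2},$$
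$$\cR_+=\{(t,r):\ 3t-2r=\Delta(E)\ \text{and}\ \tau_-(E)<t<\tau_+(E)\ \text{for some }E>0\},$$
and $\cR=\cR_+\cup(-\cR_+)$. The two curves $3t-2r=\Delta(E)$, $t=\tau_\pm(E)$, and their negatives will be called the \emph{critical curves}. Our main result follows.

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(a)] For $(t,r)\in\cR_+$ there are exactly two MICKS. They are $c_{E,\alpha}$ and $c_{E,-\alpha}$, where $E>0$ and $\alpha\in(0,1/2)$ are determined by
$$3t-2r=\Delta(E),\qquad \log f_E(\alpha)=\frac{T(E)^2}{8}\,t-E.$$
Neither is exchangeable or radially symmetric. For $(-t,-r)$ the MICKS are their two reflections, and neither is radially symmetric.
\item[(b)] On the critical curves MICKS is unique. The optimal value of \eqref{eq:problem} is not a real analytic function of $(t,r)$ near any point of these curves.
\item[(c)] The set $\cR$ is open. It contains every $(t,r)\ne(0,0)$ with $tr\le0$ and $|3t-2r|<1$. Its area is at least $2/3$, which is at least $4/7$ of the area of the set of attainable pairs.
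\end{enumerate}
\end{theorem}

\begin{proof}
Let $3t-2r=\Delta(E)$. By Lemma~\ref{lem:values}, $\tau(c_{E,\alpha})$ is even in $\alpha$ and decreases strictly from $\tau_+(E)$ to $\tau_-(E)$ on $[0,1/2]$. So the constraints are met by two Toda copulas if $\tau_-<t<\tau_+$, by one if $t=\tau_\pm$, and by none otherwise. By Theorem~\ref{thm:daniels}, in the first two cases these are exactly the MICKS and the optimal value is $H(E)$. In the last case the optimal value exceeds $H(E)$. Along the line $3t-2r=\Delta(E)$, it is thus constant on one side of each critical point and larger on the other, which rules out analyticity. Both $(u,v)\mapsto(v,u)$ and $(u,v)\mapsto(1-u,1-v)$ send $c_{E,\alpha}$ to $c_{E,-\alpha}$, and the latter map commutes with the reflection. This proves (a) and (b).

The set $\cR$ is open because $\Delta^{-1}$ and $\tau_\pm$ are continuous. If $t\ge0\ge r$ and $3t-2r=\Delta(E)$, then $t>\tau_-(E)$. Also $r<\rho(c_{E,0})$ by \eqref{eq:rhotoda}, which means $t<\tau_+(E)$. The case $t\le0\le r$ follows by reflection.

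For the area, let $g=\partial^{-1}(f_E-1)=-(\log f_E)'/T^2$. On $[0,1/2]$ it is nonnegative and concave, and
$$\tau_+-\tau_-=8\int_0^{1/2}g,\qquad \Delta=24\int_0^{1/2}g^2.$$
Favard's inequality~\cite{favard} says that the mean square of a nonnegative concave function on an interval is at most $4/3$ times its squared mean. It gives $\tau_+-\tau_-\ge\sqrt\Delta$. Hence $\cR$ has area $\int_0^1(\tau_+-\tau_-)\dd\Delta\ge2/3$. By the inequalities of Daniels and of Durbin and Stuart (see~\cite{SPT}), attainable pairs with $t\ge0$ satisfy $(3t-1)/2\le r\le1-(1-t)^2/2$. So the attainable set has area at most $7/6$.
\end{proof}

Near independence, the asymmetry is not forced by the constraints. By \eqref{eq:rhocirc} and Lemma~\ref{lem:split}, the densities $1+\varepsilon\{\cos2\pi(v-u)-4\cos4\pi(v-u)\}$ have $\rho=0$ and attain every small $\tau>0$. They have both symmetries, but they are not the least informative copulas with these rank correlations.

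The two solutions can also be seen in finite samples. For a permutation $\sigma$ of $\{1,\dots,n\}$, let $C_\sigma$ be the checkerboard copula of its permutation matrix.

\begin{corollary}
Let $(t,r)\in\cR_+$, and let $\mathcal{V}$ be a weakly open neighborhood of one of the two MICKS that is disjoint from its transpose. Let $\sigma$ be uniform among the permutations with $|\tau(C_\sigma)-t|<\varepsilon$ and $|\rho(C_\sigma)-r|<\varepsilon$. If $\varepsilon>0$ is small enough, then $\mathbb{P}(C_\sigma\in\mathcal{V})\to1/2$ as $n\to\infty$.
\end{corollary}

\begin{proof}
For an unconditioned uniform permutation, $C_\sigma$ satisfies a large deviation principle with speed $n$ and rate function $I$~\cite{trashorras,KKRW}. So the conditioning event has probability at least $e^{-nH(E)+o(n)}$. Consider the copulas outside $\mathcal{V}$ and its transpose that satisfy the non-strict versions of the two inequalities. By Theorem~\ref{thm:main} and compactness, the infimum of $I$ on this closed set exceeds $H(E)$ when $\varepsilon$ is small. Hence $\mathcal{V}$ and its transpose together have conditional probability tending to $1$. The map $\sigma\mapsto\sigma^{-1}$ exchanges them.
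\end{proof}

\section{Uniqueness returns across the critical curves}

We prove two uniqueness results for the Lagrangian and then transfer them to \eqref{eq:problem} by duality. The first says that a small $\gamma\ne0$ selects one phase.

\begin{lemma}\label{lem:small}
For every $\beta_0\in\mathbb{R}$ there is $\varepsilon>0$ such that $L_{\beta,\gamma}$ has a unique minimizer whenever $|\beta-\beta_0|<\varepsilon$ and $0<|\gamma|<\varepsilon$.
\end{lemma}

\begin{proof}
We use a Lyapunov--Schmidt reduction. By reflection we may assume $\beta_0\ge0$. Let $M$ be the set of minimizers of $L_{\beta_0,0}$, which is a point or a circle. Let $X\subset L^\infty([0,1]^2)$ consist of the functions with vanishing marginals, and put
$$z(h)=\iint h\,e^{2\pi i(v-u)},\qquad X_0=\{h\in X:z(h)=0\}.$$
We have $z(c_{E,\alpha})=z_Ee^{2\pi i\alpha}$, where $z_E>0$ because $f_E$ is even and decreasing on $[0,1/2]$. So $z$ is injective on $M$.

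\emph{Step 1: the Hessian.} At $c\in M$, the Hessian of $L_{\beta_0,0}$ is the nonnegative form
$$Q(h)=\iint\frac{h^2}{c}+\beta_0\iint Ah\,Bh,\qquad h\in X.$$
If $c=1$, then $Q(h)=\sum_{jk\ne0}\big(1+\frac{\beta_0}{4\pi^2jk}\big)|\hat h(j,k)|^2$. Its kernel is trivial for $\beta_0<4\pi^2$. For $\beta_0=4\pi^2$ it is spanned by $\cos2\pi(v-u)$ and $\sin2\pi(v-u)$.

If $c=c_{E,\alpha}$, each of the three terms in \eqref{eq:split} is minimal at $c$ and has a nonnegative Hessian. So $Q(h)=0$ forces $h=g(v-u-\alpha)$, where $g$ lies in the kernel of the Hessian of $F_{\beta_0}$ at $f_E$. Then $w=g/f_E$ is a $1$-periodic solution of $w''+\beta_0f_Ew=0$. After rescaling by $T$, this is the linearized Toda equation, which is solved by $Y_E'$ and $\partial_EY_E$. The second solution is not periodic, since
$$\partial_EY_E(x+T)-\partial_EY_E(x)=-T'(E)Y_E'(x)$$
and $T'(E)>0$. So the kernel is spanned by $\partial_\alpha c_{E,\alpha}$. In all cases $Q>0$ on $X_0\setminus\{0\}$.

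\emph{Step 2: the reduction.} Let $\Pi:L^\infty\to X$ be the double centering map. Then $Q(h)=\iint h\,\{\Pi(h/c)-\beta_0ABh\}$. The operator $AB$ is compact on $X$, since it maps bounded sets to bounded sets of Lipschitz functions.

The operator $h\mapsto\Pi(h/c)$ is invertible on $X$. It is injective because $\iint h\,\Pi(h/c)=\iint h^2/c$. To solve $\Pi(h/c)=g$, put $h=c\,(g+a(u)+b(v))$. The marginal conditions read
$$a+Pb=-\int cg\dd v,\qquad b+P^*a=-\int cg\dd u,$$
where $P$ is the Markov operator with kernel $c$. The right sides have equal means, and $P,P^*$ have $L^\infty$ norm at most $1-\min c$ on functions of mean zero. So the system has a bounded solution.

The Hessian operator is therefore Fredholm of index zero, and so is its orthogonal compression to $X_0$. By Step~1 this compression is invertible. We apply the analytic implicit function theorem along the compact set $M$. For $z$ in a small disc or annulus around $z(M)$, and $(\beta,\gamma)$ near $(\beta_0,0)$, it gives a unique density $c(z;\beta,\gamma)$ uniformly near $M$ that has coefficient $z$ and at which $L_{\beta,\gamma}$ is stationary along $X_0$. Put $\Psi(z;\beta,\gamma)=L_{\beta,\gamma}(c(z;\beta,\gamma))$. By Lemma~\ref{lem:pde}, for $(\beta,\gamma)$ near $(\beta_0,0)$ every minimizer of $L_{\beta,\gamma}$ equals $c(z;\beta,\gamma)$ for a minimizer $z$ of $\Psi$. It remains to show that $\Psi$ has only one minimizer. Below we shrink the neighborhoods as needed.

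\emph{Step 3: the phase.} Cyclic shifts of $v$ preserve $L_{\beta,0}$ and rotate $z$. Transposition preserves $L_{\beta,\gamma}$ and conjugates $z$. With $x=\operatorname{Re}z$ and $s=|z|^2$, we can therefore write
$$\Psi=\Psi_0(s;\beta)-\gamma N(x,s;\beta,\gamma)$$
with analytic $\Psi_0$ and $N$. Stationarity along $X_0$ gives $N=\rho(c(z;\beta,0))/12$ at $\gamma=0$.

We claim that $\partial_xN>0$ on $z(M)$ at $(\beta_0,0)$. If $M=\{1\}$, the diagonal form of $Q$ gives $c(z;\beta,0)=1+2\operatorname{Re}(\bar ze^{2\pi i(v-u)})+O(|z|^2)$. So $\partial_xN=1/(2\pi^2)$ by \eqref{eq:rhocirc}, and also
\begin{equation}\label{eq:slope}
\partial_s\Psi_0(0;\beta)=1-\frac{\beta}{4\pi^2}.
\end{equation}
If $M$ is a circle, then \eqref{eq:rhotoda} gives $\partial_xN=-y'(\alpha)/(2\pi\beta_0z_E\sin2\pi\alpha)$ with $y=\log f_E$. This is positive, including at $\alpha=0$ and $\alpha=1/2$, since $y''(0)<0<y''(1/2)$. The claim follows. Hence a minimizer of $\Psi$ satisfies $z=\operatorname{sgn}(\gamma)\sqrt s$, where $s$ minimizes
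\begin{equation}\label{eq:radial}
\Psi_0(s;\beta)-\gamma N(\operatorname{sgn}(\gamma)\sqrt s,s;\beta,\gamma).
\end{equation}

\emph{Step 4: the amplitude.} If $\beta_0<4\pi^2$, then $\Psi$ is strictly convex near $z=0$ by \eqref{eq:slope}, and we are done.

If $\beta_0=T(E)^2$, then $\partial_s^2\Psi_0(z_E^2;\beta_0)=Q(h)$ for $h=\partial_sc(\sqrt s;\beta_0,0)|_{s=z_E^2}$. Here $z(h)$ is real and nonzero, while $z$ is imaginary on the kernel of $Q$. So $Q(h)>0$, and \eqref{eq:radial} is strictly convex for $(\beta,\gamma)$ near $(\beta_0,0)$.

Let finally $\beta_0=4\pi^2$. Lemma~\ref{lem:min} gives $\partial_s\Psi_0(z_E^2;T(E)^2)=0$ for small $E$. Small oscillations have amplitude asymptotic to $\sqrt{2E}$, so $z_E^2=E/2+o(E)$. Together with \eqref{eq:slope} and Lemma~\ref{lem:period}, this gives $\partial_s^2\Psi_0(0;4\pi^2)=1/3$. The second term of \eqref{eq:radial}, taken with its sign, has second derivative $\frac14|\gamma|s^{-3/2}(\partial_xN+O(\sqrt s))$, which is positive for small $s>0$. So \eqref{eq:radial} is again strictly convex.
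\end{proof}

The second result is global. It rests on a lower bound for $c^{-1}\partial_u\partial_v\log c$, the relative local dependence of Sukeda and Sei~\cite{SS3}.

\begin{lemma}\label{lem:wedge}
The minimizer of $L_{\beta,\gamma}$ is unique for all $(\beta,\gamma)$ in an open set containing $\{\gamma\ge\beta\ge0\}$.
\end{lemma}

\begin{proof}
We first show that a minimizer $c$ is the only one if
\begin{equation}\label{eq:criterion}
c^2>\frac{\beta^2}{4}\,C_u(1-C_u)\,C_v(1-C_v)\qquad\text{on }[0,1]^2.
\end{equation}
A positive continuous density $g$ on $[0,1]$ with distribution function $G$ satisfies
\begin{equation}\label{eq:AD}
\int_0^1g\log g\ge\int_0^1\frac{(G(w)-w)^2}{w(1-w)}\dd w.
\end{equation}
This is a form of the maximum entropy property of the logistic law~\cite{hosking}. To prove it, put $k=G(1-G)/(w(1-w))$ and use $\int g\log g\ge\int g\log k+1-\int k$. We have $\int g\log(G(1-G))=-2$, and $-\int g\log(w(1-w))=\int\big(\frac Gw+\frac{1-G}{1-w}\big)$ by parts. Collecting terms gives \eqref{eq:AD}.

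Let $\tilde c$ be another minimizer, and put $\phi=\tilde C-C$ and $\mathrm{KL}=\iint\tilde c\log(\tilde c/c)$. For fixed $u$, apply \eqref{eq:AD} with $w=C_u(u,v)$ and $G(w)=\tilde C_u(u,v)$. Do the same for fixed $v$. Averaging the two bounds gives
$$\mathrm{KL}\ge\frac12\iint c\,\Big(\frac{\phi_u^2}{C_u(1-C_u)}+\frac{\phi_v^2}{C_v(1-C_v)}\Big)>\frac{|\beta|}{2}\iint|\phi_u\phi_v|,$$
by \eqref{eq:criterion} and $\phi\ne0$. But \eqref{eq:tau} and \eqref{eq:form} give $0=L_{\beta,\gamma}(\tilde c)-L_{\beta,\gamma}(c)=\mathrm{KL}+\frac\beta2\iint\phi_u\phi_v$, a contradiction.

Now let $\gamma\ge\beta\ge0$. Then $\ell=\log c$ satisfies $\ell_{uv}\ge\beta c$ by \eqref{eq:pde}. For $v>0$,
\begin{align*}
\frac{\partial}{\partial u}\frac{c}{C_u}&=\frac{c}{C_u^2}\int_0^v\{\ell_u(u,v)-\ell_u(u,v')\}\,c(u,v')\dd v'\\
&\ge\frac{\beta c}{C_u^2}\int_0^v\{C_u(u,v)-C_u(u,v')\}\,c(u,v')\dd v'=\frac\beta2\,c.
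\end{align*}
Integrating from $u=0$ gives $c>\frac\beta2C_uC_v$. The same argument for $c(1-u,1-v)$ gives $c>\frac\beta2(1-C_u)(1-C_v)$. Their product is \eqref{eq:criterion} in the open square, and on the boundary the right side of \eqref{eq:criterion} vanishes. By the last part of Lemma~\ref{lem:pde}, this strict inequality persists for the minimizers at nearby parameters.
\end{proof}

\begin{theorem}\label{thm:unique}
There is an open set $\mathcal{O}\subset\mathbb{R}^2$ such that at every point of $\mathcal{O}\setminus\cR$, MICKS exists and is unique, exchangeable and radially symmetric. The set $\mathcal{O}$ contains
\begin{enumerate}
\item[(a)] the origin and the critical curves;
\item[(b)] every $(t,r)$ with $0<|r|<1$ for which $t$ lies between the values of $\tau$ of the MICS and of the Frank copula with $\rho=r$, endpoints included.
\end{enumerate}
In particular, near independence there are two MICKS if $(t,r)\in\cR$, and there is one otherwise.
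\end{theorem}

\begin{proof}
Write $p=(\beta,\gamma)$, and use $m(C)=(\delta(C)/24,\rho(C)/12)$ as coordinates for the constraints. The function $\Lambda(p)=\max_C\{p\cdot m(C)-I(C)\}$ is finite and convex. As for any such maximum over a compact set, $\partial\Lambda(p)$ is the convex hull of the points $m(C)$ for which $C$ minimizes $L_p$. Let $\Lambda^*$ be the convex conjugate. Let $\mathcal{G}$ be the interior of the set of $p$ for which $\gamma=0$ or $L_p$ has a unique minimizer. By Lemmas~\ref{lem:small} and~\ref{lem:wedge}, $\mathcal{G}$ contains $\{\gamma=0\}$ and $\{\gamma\ge\beta\ge0\}$.

Suppose that $c_0$ minimizes $L_{p_0}$ with $p_0\in\mathcal{G}$, and put $m_0=m(c_0)$. Then $\Lambda^*(m_0)=I(c_0)$, so $\partial\Lambda^*(m_0)$ is the set of all $p$ for which $c_0$ minimizes $L_p$. By \eqref{eq:pde}, this set is $\{p_0\}$ if $c_0\ne1$. If $c_0=1$, it is the segment $\gamma=0$, $|\beta|\le4\pi^2$, by \eqref{eq:pde} and Lemma~\ref{lem:min}. In both cases it is a nonempty compact subset of $\mathcal{G}$.

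A point with a nonempty bounded subdifferential is interior to the domain, and the subdifferential is upper semicontinuous there~\cite[Theorem 23.4 and Corollary 24.5.1]{rockafellar}. So every $m$ near $m_0$ lies in $\partial\Lambda(p)$ for some $p\in\mathcal{G}$. If $L_p$ has a unique minimizer, that minimizer has $m(C)=m$ and is the unique MICKS. Otherwise $\gamma=0$ and $|\beta|>4\pi^2$. Then $m$ corresponds to a point of $\cR$ or of a critical curve, and Theorem~\ref{thm:main} applies. Let $\mathcal{O}$ be the union of these neighborhoods of the points $m_0$. A unique MICKS has both symmetries because the problem has them. The choice $p_0=(\beta,0)$ gives (a).

For (b) we may assume $r>0$. Let $c^{\beta,\gamma}$ be the minimizer for $\gamma\ge\beta\ge0$. It is continuous in the parameters by Lemma~\ref{lem:pde}. It is a MICS for $\beta=0$, and it is the Frank copula with parameter $\beta/2$ for $\gamma=\beta>0$~\cite[Lemma 3]{SS2}. Spearman's $\rho$ increases along the Frank family, and we let $\beta_r$ be defined by $\rho(c^{\beta_r,\beta_r})=r$. Fix $\beta\in[0,\beta_r]$. The function $\gamma\mapsto\rho(c^{\beta,\gamma})$ is at most $r$ at $\gamma=\beta$. Distinct values of $\gamma$ have distinct minimizers by \eqref{eq:pde}, so the comparison used in Lemma~\ref{lem:values} shows that this function increases strictly to $1$. It therefore equals $r$ at a unique point $\gamma(\beta)$, which is continuous in $\beta$. The path $c^{\beta,\gamma(\beta)}$ joins the MICS to the Frank copula while keeping $\rho=r$, and $\tau$ takes all intermediate values along it.
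\end{proof}

\section{The multivariate MICK is not unique}

For a $d$-dimensional copula, define $I$ by the same formula, and call the matrix of its pairwise values of $\tau$ its \emph{Kendall matrix}. A $d$-dimensional MICK is a copula of finite information that minimizes $I$ for a given Kendall matrix. The radial map $(u_i)\mapsto(1-u_i)$ preserves both $I$ and the Kendall matrix.

Spearman's $\rho$ does not occur in this problem. However, if many variables are weakly correlated with $U-V$, their cost in information depends on $\EE(U-V)^2=(1-\rho)/6$. In this way the Lagrangian of Section~2 reappears.

\begin{theorem}\label{thm:multi}
For every sufficiently large $d$ there is a nonempty open set of $d\times d$ Kendall matrices for which MICK exists and no MICK is radially symmetric. In particular, MICK is not unique. The matrices can be chosen to be Kendall matrices of nondegenerate Gaussian copulas, with all off-diagonal entries less than $2/\sqrt d$ in absolute value.
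\end{theorem}

\begin{proof}
Fix $E>0$, and put $\beta=T(E)^2$, $r=-\Delta(E)/2$, $\kappa=\sqrt{12\beta}$ and $n=d-2$. By Theorem~\ref{thm:main}, $(0,r)\in\cR_+$. Let $c_{E,\pm\alpha}$ be its two MICKS.

\emph{Step 1: the matrix.} For large $d$, the function
$$p_d(u,v,w_1,\dots,w_n)=c_{E,\alpha}(u,v)\prod_{k=1}^n\Big\{1+\frac{\kappa}{\sqrt n}(u-v)\Big(w_k-\frac12\Big)\Big\}$$
is a positive copula density. Expanding the logarithm gives
\begin{equation}\label{eq:upper}
I(p_d)=H(E)+\frac{\kappa^2}{24}\,\EE(U-V)^2+o(1)=H(E)+\frac{\beta}{12}(1-r)+o(1).
\end{equation}
Every bivariate marginal other than that of $(U,V)$ has a density $1+g_1\otimes g_2$, with $g_1,g_2$ of mean zero. For such a density $\delta=0$ by Lemma~\ref{lem:split}, since $\int g_1\,\partial^{-1}g_1=0$. So $\tau=\frac23\rho$ for these pairs, and the Kendall matrix $K_d$ of $p_d$ has the entries
$$\tau(U,V)=0,\qquad \tau(U,W_k)=-\tau(V,W_k)=\frac{a}{\sqrt n},\qquad \tau(W_k,W_l)=\frac bn\quad(k\ne l),$$
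where $a=\kappa(1-r)/18$ and $b=\kappa^2(1-r)/108$.

\emph{Step 2: symmetric copulas are not optimal.} Suppose that for infinitely many $d$ there is a radially symmetric copula $q_d$ with Kendall matrix $K_d$ and $I(q_d)\le I(p_d)$. Let $C_d$ be its $(U,V)$ marginal, and let $J_k$ be the mutual information between $W_k$ and $(U,V)$ under $q_d$. The chain rule gives
\begin{equation}\label{eq:chain}
I(q_d)\ge I(C_d)+\sum_{k=1}^nJ_k.
\end{equation}
By \eqref{eq:linear} and the data processing inequality, $|\delta(U,W_k)|$ and $|\delta(V,W_k)|$ are at most $6J_k/\pi^2$. Therefore
$$\EE\Big[(U-V)\Big(W_k-\frac12\Big)\Big]=\frac{\rho(U,W_k)-\rho(V,W_k)}{12}\ge\frac{a}{4\sqrt n}-J_k.$$
Next apply the Gibbs variational inequality conditionally on $(U,V)$, together with $\log\int_0^1e^{x(w-1/2)}\dd w\le x^2/24$. This gives
$$J_k\ge\frac{\kappa}{\sqrt n}\,\EE\Big[(U-V)\Big(W_k-\frac12\Big)\Big]-\frac{\kappa^2}{24n}\cdot\frac{1-\rho(C_d)}{6}.$$
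Combining the last two bounds and summing over $k$, we get
\begin{equation}\label{eq:lower}
\Big(1+\frac{\kappa}{\sqrt n}\Big)\sum_{k=1}^nJ_k\ge\frac\beta6(1-r)-\frac{\beta}{12}(1-\rho(C_d)).
\end{equation}
Let $C$ be a subsequential limit of $C_d$. It is radially symmetric and has $\tau(C)=0$. By \eqref{eq:upper}, \eqref{eq:chain} and \eqref{eq:lower},
$$L_{\beta,0}(C)=I(C)+\frac{\beta}{12}\rho(C)\le H(E)+\frac{\beta}{12}r=\min L_{\beta,0}.$$
By Lemma~\ref{lem:min}, $C$ is a Toda copula of energy $E$. Since $\tau(C)=0$, it is one of $c_{E,\pm\alpha}$. These are not radially symmetric, a contradiction.

\emph{Step 3: nearby matrices.} Fix a large $d$. By Step~2 and compactness, there is $\varepsilon>0$ such that every radially symmetric copula with Kendall matrix near $K_d$ has $I>I(p_d)+\varepsilon$.

Now perturb $p_d$ by bounded functions $h$ with vanishing univariate marginals. By \eqref{eq:tau}, the derivative of the Kendall matrix is $h\mapsto(8\int C_{ij}h)_{i<j}$, where $C_{ij}$ are the bivariate marginal copulas of $p_d$. This map is onto. Otherwise a nontrivial combination $\sum\lambda_{ij}C_{ij}(u_i,u_j)$ would be a sum of univariate functions, and its mixed derivatives $\lambda_{ij}c_{ij}$ would all vanish. By the inverse function theorem, every matrix near $K_d$ is attained by a density uniformly close to $p_d$, and thus with $I<I(p_d)+\varepsilon$. For these matrices MICK exists by compactness and is not radially symmetric. Its image under the radial map is a second MICK.

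\emph{Step 4: the choice of $E$.} As $E\to0$, we have $a^2\to4\pi^2/27<4$ and $b\to4\pi^2/9$. This gives the bound on the entries for small $E$ and large $d$. A matrix $K$ with entries in $[-1,1]$ is the Kendall matrix of a nondegenerate Gaussian copula if the entrywise matrix $\sin(\pi K/2)$ is a positive definite correlation matrix. For $K=K_d$, the $(U,V)$ block of this matrix is the identity. Its Schur complement has $n-1$ eigenvalues that tend to $1$ as $d\to\infty$, and one that tends to $1+\pi b/2-\pi^2a^2/2$. As $E\to0$, this limit tends to $1-2\pi^3(\pi-3)/27>0$. So both properties hold for $K_d$ if $E$ is small and $d$ is large, and both are open conditions.
\end{proof}

\section{Conclusion}

The characterization of the Frank copula as MICK suggests that rank correlations and maximum entropy together determine a natural dependence model. Our results show where this interpretation ends. If Spearman's $\rho$ is known as well, then for more than half of the possible data the principle returns two different copulas. They are Toda copulas with opposite phases, or their reflections, and the choice between them needs information on asymmetry that $\tau$ and $\rho$ do not contain. This happens arbitrarily close to independence. In high dimensions, non-uniqueness occurs even when only Kendall's $\tau$ is used.

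Two questions are left open. We have not determined the number of MICKS outside $\cR\cup\mathcal{O}$, in particular near the curved part of the boundary found in~\cite{SPT}. Also, the proof of Theorem~\ref{thm:multi} does not give the smallest dimension in which MICK fails to be unique. Another direction is the Tsallis entropy proposed in~\cite{SS2}. The identity \eqref{eq:split} does not depend on the integrand $c\log c$, so the corresponding Lagrangian also reduces to a problem on the circle.

\end{document}
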